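# A Short Proof of the Matrix Semi-Circle and Marchenko–Pastur Laws

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Bishop, Del Moral and Niclas identified the leading terms, in large dimension, of the full matrix moments of a real Wishart matrix with arbitrary covariance, and of its Gaussian fluctuation limit. We prove their theorem by one induction on the length of a product of rank one matrices. Integrating the first factor by parts produces traces, and each trace is either independent of the rest of the product or can be absorbed back into it. This alternative handles crossing and non-crossing partitions together, and the centered moments follow from the un-centered ones. The argument also gives explicit, dimension-free bounds on the remainders.

# 1 Introduction

Let $X_1,X_2,\ldots$ be independent centered Gaussian vectors in $\mathbb R^r$ with a common, possibly singular, covariance matrix $P$. Writing $(.)'$ for the transpose, set $\mathbb X_i=X_iX_i'$. The Wishart matrix and its fluctuation matrix are

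$$P_N=\frac1N\sum_{1\le i\le N}\mathbb X_i\qquad\text{and}\qquad \mathcal H_N=\sqrt N\,(P_N-P).$$

As $N\to\infty$, the matrix $\mathcal H_N$ converges in law to $\mathcal H=P^{1/2}(\mathcal W+\mathcal W')P^{1/2}/\sqrt2$, where $\mathcal W$ has independent standard Gaussian entries.

The study of the traces of powers of such matrices goes back to Wigner [12], Marchenko and Pastur [9], and Yin [13]. Exact moment formulae for real Wishart matrices, as sums over pairings, are given by Graczyk, Letac and Massam [6], Bryc [4] and Redelmeier [10].

Bishop, Del Moral and Niclas [3] study the expected powers themselves, as matrices. Their theorem 1.2 gives the leading terms of these moments for a general covariance, and their non-isotropic semi-circle and Marchenko–Pastur laws are deduced from it. This note gives a short proof of that theorem which assumes no result of [3]. The Laplace transform and concentration estimates of [3] are separate results and are not considered here.

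## 1.1 Organisation

Section 1.2 fixes the notation. Section 1.3 states the results and compares the proof with earlier ones. Section 2 contains three elementary lemmas. Section 3 states a moment formula for an arbitrary product of the $\mathbb X_i$, and Section 4 proves this formula and the main theorem. The Appendix, on which the main proof does not depend, recovers the sample size expansions and the trace limits of [3].

## 1.2 Description of the models

Let $\mathcal P_{n,m}$ be the set of partitions $\pi$ of $[n]=\{1,\ldots,n\}$ into $m$ blocks $\pi_1,\ldots,\pi_m$, listed by their least elements. Let $\alpha^\pi(i)$ be the index of the block containing $i$, and let $\mathcal Q_{2n,n}$ be the set of partitions of $[2n]$ into pairs. The moments of interest are

$$M^\circ_{n,m}(P)=\sum_{\pi\in\mathcal P_{n,m}}\mathbb E\left[\mathbb X_{\alpha^\pi(1)}\cdots\mathbb X_{\alpha^\pi(n)}\right]$$

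and

$$M_{2n,n}(P)=\sum_{\pi\in\mathcal Q_{2n,n}}M_\pi(P),\qquad M_\pi(P)=\mathbb E\left[(\mathbb X_{\alpha^\pi(1)}-P)\cdots(\mathbb X_{\alpha^\pi(2n)}-P)\right].$$

A partition is *crossing* if there are $i<j<k<l$ with $i,k$ in one block and $j,l$ in another. We write $\mathcal N_n$ for the non-crossing partitions of $[n]$, and $\mathcal N_{n,m}$ for those with $m$ blocks.

Place $1,\ldots,n$ on a circle, and call the arc that follows the point $i$ *gap $i$*. The Kreweras complement $\Xi(\pi)$ of $\pi\in\mathcal N_n$ is the partition of the gaps in which two gaps lie together when no chord of $\pi$ separates them. Thus, for gaps $i<j$,

$$i\sim j\quad\Longleftrightarrow\quad\{i+1,\ldots,j\}\text{ is a union of blocks of }\pi.\tag{1.1}$$

The block of $\Xi(\pi)$ containing gap $n$ is the *outer block*. Its size $\iota(\pi)$ is the number of blocks of $\pi$ that are not nested under another block. For $\pi\in\mathcal N_{n,m}$ we put

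$$K_\pi=P^{\iota(\pi)}\prod_{B\in\Xi(\pi),\ n\notin B}\mathrm{Tr}(P^{|B|}),\qquad L_\pi=\mathrm{Tr}(P)^{n-(m-1)}\,P^{|\pi_1|}\prod_{2\le i\le m}\mathrm{Tr}(P^{1+|\pi_i|}).$$

We set $K_\pi=0$ when $\pi$ is crossing, and $K_\emptyset=L_\emptyset=I$. After cancelling the denominators, the matrix polynomials (1.14) and (1.15) of [3] read

$$\Sigma_n(P)=\sum_{\pi\in\mathcal N_n}L_\pi\qquad\text{and}\qquad\Sigma^\circ_{n,m}(P)=\sum_{\pi\in\mathcal N_{n,m}}K_\pi.$$

A *monomial* of *order* $q$ and *degree* $k_0+\cdots+k_q$ is an expression

$$P^{k_0}\,\mathrm{Tr}(P^{k_1})\cdots\mathrm{Tr}(P^{k_q}),\qquad k_0,\ldots,k_q\ge1.$$

We also count $I$ as a monomial of order and degree $0$. Sums of monomials may contain repetitions.

The asymptotic statements concern a sequence $P=P(r)$ for which the finite limits

$$\tau_k=\lim_{r\to\infty}r^{-1}\,\mathrm{Tr}(P^k),\qquad k\ge1,\tag{1.2}$$

exist. The sequence may be random. In that case expectations are conditional on $P$, and (1.2) and its consequences hold almost surely.

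## 1.3 Statement of the main results

We write $\mathrm O(r^q)\,I$ for a polynomial in $P$ of bounded degree whose scalar coefficients are $\mathrm O(r^q)$. This is the form in which the remainder is obtained in [3, theorem 3.4]. Readings in terms of norms are given in corollary 1.2.

The following is theorem 1.2 of [3], with a non-asymptotic description of the remainders.

**Theorem 1.1.** For any covariance matrix $P$ and any $n\ge m\ge1$ we have

$$M_{2n,n}(P)=\mathbb E(\mathcal H^{2n})=\Sigma_n(P)+R_n\qquad\text{and}\qquad M^\circ_{n,m}(P)=\Sigma^\circ_{n,m}(P)+R^\circ_{n,m},$$

where

- $R_n$ is a sum, with signs, of at most $6^n(2n-1)!!$ monomials of degree $2n$ and order at most $n-1$;
- $R^\circ_{n,m}$ is a sum of at most $|\mathcal P_{n,m}|\,(2n-1)!!$ monomials of degree $n$ and order at most $n-m-1$.

The exponents and the signs depend on neither $P$ nor $r$. In particular, under (1.2),

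$$R_n=\mathrm O(r^{n-1})\,I\qquad\text{and}\qquad R^\circ_{n,m}=\mathrm O(r^{n-m-1})\,I.$$

**Corollary 1.2.** Let $\|.\|$ be the operator norm. We have $R^\circ_{n,n}=0$ and

$$\|R_n\|\le 6^n(2n-1)!!\ \|P\|^{n+1}\,\mathrm{Tr}(P)^{n-1},$$

$$0\le R^\circ_{n,m}\le|\mathcal P_{n,m}|\,(2n-1)!!\ \|P\|^{m+1}\,\mathrm{Tr}(P)^{n-m-1}\,I\qquad(m<n).$$

Under (1.2), the remainders are respectively $\mathrm O(r^{n-1})$ and $\mathrm O(r^{n-m-1})$ in every normalized Schatten norm $(r^{-1}\mathrm{Tr}\,|.|^p)^{1/p}$ with $1\le p<\infty$. These rates hold in operator norm for all $n,m$ if and only if $\sup_r\|P(r)\|<\infty$.

The last condition does not follow from (1.2), as $P=\mathrm{diag}(1+\log r,1,\ldots,1)$ shows. The operator norm reading of the theorem is therefore obtained in exactly the cases where it is true.

Taking traces gives corollaries 1.3 and 1.4 of [3]. Let $\Lambda(p,q)$ be the set of sequences $\mu=(\mu_i)_{i\ge1}$ of non-negative integers with $\sum i\mu_i=p$ and $\sum\mu_i=q$. Put $\mu!=\prod\mu_i!$ and $\tau_\mu=\prod\tau_i^{\mu_i}$.

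**Corollary 1.3.** Assume (1.2). As $r\to\infty$ with $r/N\to\rho\in(0,\infty)$,

$$r^{-(n+1)}\,\mathbb E\,\mathrm{Tr}(\mathcal H^{2n})\longrightarrow2\sum_{\mu\in\Lambda(2n,n+1)}\frac{n!}{\mu!}\,\tau_\mu,$$

$$r^{-1}\,\mathbb E\,\mathrm{Tr}(P_N^n)\longrightarrow\sum_{1\le m\le n}\rho^{n-m}\sum_{\mu\in\Lambda(n,n+1-m)}\frac{n!}{m!\,\mu!}\,\tau_\mu.$$

The error in the first formula is $\mathrm O(1/r)$ when each $\tau_i$ is replaced by $r^{-1}\mathrm{Tr}(P^i)$.

We now compare the proof with earlier work. In [3], non-crossing partitions are summed by recursions and crossing pair partitions are controlled by a separate case analysis. The un-centered moments need a further argument, based on a reduction formula from [2]; see Sections 3.3 and 6.2–6.4 of [3].

One could also start from the genus expansion [10] or from a graph count as in [13]. These methods encode each term of an entrywise expansion by a permutation or a graph, prove an Euler-type inequality, and then classify the cases of equality. Inductions on matrix products usually require estimates for arbitrary products of traces; see [5, proposition 1] for a recent isotropic example. The proof below needs none of these steps. The polynomial structure, the bound on the order and the leading term all come from one induction, whose hypothesis concerns a single matrix product.

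The closest method is that of Ambainis, Harrow and Hastings [1, Section IV]. The idea of removing one rank one factor at a time, and of factorising or merging the resulting traces, is theirs. They use it for uniform complex unit vectors and their tensor products, to bound scalar moments. The absorption identity (2.2) also appears in [3, Section A.4], where it is applied with $P=I$. Lemmas 2.2 and 2.3 are combinatorial facts found in [3], which we reprove.

The contribution of this note is twofold. We carry out the one-factor reduction for real matrix-valued products with general covariance, where it determines the leading monomial of every product (theorem 3.1). We then use independent copies to reduce the centered case to the un-centered one.

# 2 Some preliminary results

## 2.1 Words

We call the $\mathbb X_i$ *letters*. A *word* $w$ is a finite sequence of letters, and the same symbol denotes their product. The empty word has product $I$. The transpose $w'$ is the reversed word. An *anagram* of $w$ is a word with the same letters and the same multiplicities.

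Grouping the positions that carry the same letter defines a partition $\pi$. We write $K(w)=K_\pi$, and we call $w$ crossing when $\pi$ is. Equivalently, $w$ is crossing when it has a subsequence $\mathbb X,\mathbb Y,\mathbb X,\mathbb Y$ with $\mathbb X\ne\mathbb Y$.

## 2.2 Two rank one identities

**Lemma 2.1.** For any letter $\mathbb X$ and any word $v$,

$$\mathbb E[\mathbb Xv]=P\,\mathbb E[v]+P\sum_{v=b\mathbb Xc}\Big(\mathbb E[b'\mathbb Xc]+\mathbb E\left[\mathrm{Tr}(b\mathbb X)\,c\right]\Big),\tag{2.1}$$

where the sum runs over the occurrences of $\mathbb X$ in $v$. Moreover, if the words $u=u_1\mathbb Yu_2$ and $c=c_1\mathbb Yc_2$ share a letter $\mathbb Y$, then

$$\mathrm{Tr}(u)\,c=c_1\mathbb Yu_2u_1\mathbb Yc_2,\tag{2.2}$$

which is an anagram of $uc$.

*Proof.* Write $\mathbb X=XX'$, let $e_1,\ldots,e_r$ be the canonical basis, and let $\partial_k$ be the derivative in the $k$-th coordinate of $X$. Since $\partial_k\mathbb X=e_kX'+Xe_k'$,

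$$\partial_k(X'v)=e_k'v+\sum_{v=b\mathbb Xc}X'b\,(e_kX'+Xe_k')\,c=e_k'\Big[v+\sum_{v=b\mathbb Xc}\big(b'\mathbb Xc+\mathrm{Tr}(b\mathbb X)\,c\big)\Big].$$

Gaussian integration by parts gives $\mathbb E[X(X'v)]=P\sum_ke_k\,\mathbb E[\partial_k(X'v)]$, which is (2.1).

For (2.2), apply the rank one identity $\mathbb YQ\mathbb Y=\mathrm{Tr}(\mathbb YQ)\,\mathbb Y$ with $Q=u_2u_1$. ∎

## 2.3 Some combinatorial recursions

**Lemma 2.2.** We have $K(\mathbb X)=P$ for any letter $\mathbb X$, and

$$K(ac)=K(a)\,K(c)\quad\text{if the words }a\text{ and }c\text{ share no letter},\tag{2.3}$$

$$K(\mathbb Xu)=\mathrm{Tr}(K(u))\,P\quad\text{if the word }u\text{ ends with }\mathbb X.\tag{2.4}$$

In each formula, the word on the left is non-crossing if and only if every word on the right is.

*Proof.* The value of $K(\mathbb X)$ and the crossing assertion for (2.3) are clear. In (2.4), a crossing $\mathbb X,\mathbb Y,\mathbb X,\mathbb Y$ that uses the first position yields the crossing $\mathbb Y,\mathbb X,\mathbb Y,\mathbb X$ in $u$. We may therefore assume that all words are non-crossing and non-empty. Let $n$ be the length of the word on the left.

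For (2.3), let $j$ be the length of $a$. By (1.1), the gaps $1,\ldots,j$ are grouped as in $a$, and the gaps $j+1,\ldots,n$ as in $c$. For $i\le j<k$ we have $i\sim k$ exactly when $i\sim j$ and $k\sim n$. So the two outer blocks merge, and the other blocks are unchanged.

For (2.4), positions $1$ and $n$ lie in the same block, so gap $n$ is alone and contributes $P$. An interval of $\{2,\ldots,n-1\}$ is a union of blocks of $\mathbb Xu$ exactly when it is a union of blocks of $u$. Hence the gaps $1,\ldots,n-1$ are grouped as the gaps of $u$, with gap $1$ in the role of the last gap of $u$. Together they contribute $\mathrm{Tr}(K(u))$. ∎

**Lemma 2.3.** We have $\Sigma_0=I$ and, for $n\ge0$,

$$\Sigma_{n+1}=\sum_{k+l=n}\mathrm{Tr}(P\Sigma_k)\,P\,\Sigma_l.\tag{2.5}$$

*Proof.* Given $\pi\in\mathcal N_{n+1}$, let $k+2$ be the second element of $\pi_1$, with $k=n$ if $\pi_1=\{1\}$. Since $\pi$ is non-crossing, $\{2,\ldots,k+1\}$ is a union of blocks. Let $\beta$ and $\gamma$ be the restrictions of $\pi$ to $\{2,\ldots,k+1\}$ and $\{k+2,\ldots,n+1\}$. This defines a bijection from $\mathcal N_{n+1}$ to $\bigcup_{k+l=n}\mathcal N_k\times\mathcal N_l$. Its inverse adds $1$ to the first block $\gamma_1$, which is taken to be empty when $l=0$.

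If $\beta$ has $p\ge0$ blocks, then

$$\mathrm{Tr}(PL_\beta)=\mathrm{Tr}(P)^{k+1-p}\prod_{B\in\beta}\mathrm{Tr}(P^{1+|B|}).$$

The blocks of $\pi$ other than $\pi_1$ are the $p$ blocks of $\beta$ and the blocks of $\gamma$ other than $\gamma_1$, say $q$ in number. Since $|\pi_1|=1+|\gamma_1|$ and $(k+1-p)+(l-q)=(n+1)-(p+q)$, we get $L_\pi=\mathrm{Tr}(PL_\beta)\,P\,L_\gamma$. Summing over $\pi$ gives (2.5). ∎

# 3 Matrix moment polynomial formulae

For a word $w$ of length $n$ whose $m$ distinct letters have multiplicities $k_1,\ldots,k_m$, set

$$d(w)=n-m\qquad\text{and}\qquad\nu(w)=\prod_{1\le i\le m}(2k_i-1)!!\ \le\ (2n-1)!!.$$

Thus $d(w)$ counts the repetitions in $w$. Anagrams have the same $d$ and the same $\nu$.

**Theorem 3.1.** For any word $w$ of length $n$, the matrix $\mathbb E[w]$ is a sum of $\nu(w)$ monomials of degree $n$, with exponents independent of $P$ and $r$. If $w$ is crossing, they all have order less than $d(w)$. If $w$ is non-crossing, one of them is $K(w)$, which has order $d(w)$, and the others have order less than $d(w)$.

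The proof is given in Section 4.1. To see the mechanism, apply (2.1) to two short words. In

$$\mathbb E[\mathbb X_2\mathbb X_1\mathbb X_2]=2P\,\mathbb E[\mathbb X_1\mathbb X_2]+P\,\mathbb E[\mathrm{Tr}(\mathbb X_1\mathbb X_2)]=2P^3+\mathrm{Tr}(P^2)\,P,$$

the repetition creates a trace. For the crossing word $\mathbb X_1\mathbb X_2\mathbb X_1\mathbb X_2$, the new trace is absorbed, because $\mathrm{Tr}(\mathbb X_2\mathbb X_1)\,\mathbb X_2=\mathbb X_2\mathbb X_1\mathbb X_2$. Hence

$$\mathbb E[\mathbb X_1\mathbb X_2\mathbb X_1\mathbb X_2]=3P\,\mathbb E[\mathbb X_2\mathbb X_1\mathbb X_2]=6P^4+3\,\mathrm{Tr}(P^2)\,P^2,$$

and two repetitions give at most one trace.

# 4 Proof of the main results

## 4.1 Proof of theorem 3.1

We argue by induction on the length, the empty word being trivial. Write $w=\mathbb Xv$, and let $k$ be the multiplicity of $\mathbb X$ in $w$.

If $k=1$, then $\mathbb E[w]=P\,\mathbb E[v]$, and $w$ has the same $d$ and $\nu$ as $v$. The result follows from lemma 2.2.

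Let $k\ge2$, so that $d(v)=d(w)-1$ and $\nu(w)=(2k-1)\,\nu(v)$. The right side of (2.1) has $2k-1$ terms. By (2.2), each is $P$ times the expectation of an anagram of $v$, except for a term $\mathrm{Tr}(b\mathbb X)\,c$ in which $b\mathbb X$ and $c$ share no letter. By induction, each anagram contributes $\nu(v)$ monomials of degree $n$ and order at most $d(w)-1$.

An exceptional term can only come from the last occurrence of $\mathbb X$. Write $v=uc$, where $u$ ends at that occurrence.

*Case 1: $u$ and $c$ share a letter $\mathbb Y$.* There is no exceptional term. Also $\mathbb Y\neq\mathbb X$, so $w$ contains the crossing $\mathbb X,\mathbb Y,\mathbb X,\mathbb Y$, and the assertion holds.

*Case 2: $u$ and $c$ share no letter.* They are then independent, and the exceptional term equals

$$P\ \mathrm{Tr}(\mathbb E[u])\ \mathbb E[c].$$

By induction, this is a sum of $\nu(u)\nu(c)=\nu(v)$ monomials of degree $n$ and order at most $1+d(u)+d(c)=d(w)$. That order is attained exactly when $u$ and $c$ are both non-crossing, and then only by the monomial $P\,\mathrm{Tr}(K(u))\,K(c)$. By lemma 2.2, this happens exactly when $w$ is non-crossing, and the monomial is $K(\mathbb Xu)K(c)=K(w)$. ∎

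## 4.2 Proof of theorem 1.1

The assertion on $M^\circ_{n,m}(P)$ is theorem 3.1 summed over $\mathcal P_{n,m}$.

For the centered moments, let $w$ be the word of a pair partition $\pi\in\mathcal Q_{2n,n}$. Inside an expectation, a factor $P$ may be replaced by a new letter that is used nowhere else. Expanding the product therefore gives

$$M_\pi(P)=\sum_{S\subset[2n]}(-1)^{|S|}\,\mathbb E[w_S],$$

where $w_S$ is $w$ with distinct new letters at the positions in $S$.

Now $d(w_S)$ is the number of pairs of $\pi$ disjoint from $S$, so $d(w_S)\le n-1$ unless $S=\emptyset$. Also $\sum_S\nu(w_S)=(3+1+1+1)^n=6^n$. By theorem 3.1, $M_\pi(P)-K_\pi$ is a signed sum of at most $6^n$ monomials of degree $2n$ and order at most $n-1$. There are $(2n-1)!!$ pair partitions, so

$$M_{2n,n}(P)=T_n+R_n\qquad\text{with}\qquad T_n=\sum_{\pi\in\mathcal Q_{2n,n}}K_\pi$$

and with $R_n$ as described in the theorem.

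The non-crossing pair words of length $2n+2$ are the words $\mathbb Xb\mathbb Xc$, where $b$ and $c$ are non-crossing pair words of total length $2n$ on disjoint sets of letters other than $\mathbb X$. Lemma 2.2 gives

$$K(\mathbb Xb\mathbb Xc)=\mathrm{Tr}(PK(b))\,P\,K(c).$$

Thus $T_n$ satisfies (2.5) with $T_0=I$, and $T_n=\Sigma_n(P)$.

It remains to identify $M_{2n,n}(P)$ with $\mathbb E(\mathcal H^{2n})$. Isserlis' formula [7] states that centered jointly Gaussian variables satisfy

$$\mathbb E[Z_1\cdots Z_{2n}]=\sum_{\pi\in\mathcal Q_{2n,n}}\ \prod_{\{i,j\}\in\pi}\mathbb E[Z_iZ_j].$$

Apply it to the products $\mathcal H_{i_0i_1}\cdots\mathcal H_{i_{2n-1}i_{2n}}$ that make up an entry of $\mathcal H^{2n}$. For both $\mathcal H$ and $\mathbb X_1-P$, the entries $(i,j)$ and $(k,l)$ have covariance $P_{ik}P_{jl}+P_{il}P_{jk}$. By the independence of distinct letters, the terms indexed by $\pi$ therefore add up to the same entry of $M_\pi(P)$.

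Finally, under (1.2), a product of $q$ traces is $\mathrm O(r^q)$. This gives the last assertion of the theorem. ∎

## 4.3 Proof of corollary 1.2

A monomial of degree $p$ and order $q$ lies between $0$ and $\|P\|^{p-q}\,\mathrm{Tr}(P)^q\,I$. This bound is non-decreasing in $q$, because $\|P\|\le\mathrm{Tr}(P)$. The two displayed estimates follow, and so do the operator norm rates when $\|P\|$ is bounded. Conversely, $R_1=P^2$, so these rates force $\|P\|$ to be bounded.

Under (1.2), each power of $P$ is bounded in every normalized Schatten norm of finite index. This gives the remaining assertion. ∎

# A Appendix

## A.1 Sample size expansions

For completeness we recall theorem 1.1 of [3], with the same counting argument as there. Fix matrices $Q_1,\ldots,Q_n$, and put

$$M^{\circ,[Q]}_{n,l}=\sum_{\pi\in\mathcal P_{n,l}}\mathbb E\prod_{1\le i\le n}Q_i\mathbb X_{\alpha^\pi(i)},\qquad M^{[Q]}_{n,l}=\sum_{\pi\in\mathcal P_{n,l}}\mathbb E\prod_{1\le i\le n}Q_i(\mathbb X_{\alpha^\pi(i)}-P).$$

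Partitions with a singleton contribute nothing to the second sum, which therefore vanishes for $l>n/2$. Each $\pi\in\mathcal P_{n,l}$ is induced by exactly

$$N(N-1)\cdots(N-l+1)=\sum_{1\le m\le l}s(l,m)\,N^m$$

maps from $[n]$ to $[N]$, where the $s(l,m)$ are the Stirling numbers of the first kind. Expanding the products gives, for all $n,N\ge1$,

$$\mathbb E[(Q_1P_N)\cdots(Q_nP_N)]=\sum_{1\le m\le l\le n}\frac{s(l,m)}{N^{n-m}}\,M^{\circ,[Q]}_{n,l},\tag{A.1}$$

$$\mathbb E[(Q_1\mathcal H_N)\cdots(Q_n\mathcal H_N)]=\sum_{1\le m\le l\le n/2}\frac{s(l,m)}{N^{n/2-m}}\,M^{[Q]}_{n,l}.$$

## A.2 Proof of corollary 1.3

Consider the formal series

$$F=\sum_{n\ge0}z^n\,\Sigma_n,\qquad y=z\,\mathrm{Tr}(PF),\qquad\phi(t)=\sum_{i\ge1}\mathrm{Tr}(P^i)\,t^{i-1}.$$

By (2.5), $F=(I-yP)^{-1}$. Hence $y=z\phi(y)$ and $\mathrm{Tr}(F-I)=y\phi(y)=y^2/z$. The Lagrange inversion formula $[z^p]\,y^k=\frac kp\,[t^{p-k}]\,\phi(t)^p$, see [11, theorem 5.4.2], gives

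$$\mathrm{Tr}(\Sigma_n)=\frac2{n+1}\,[t^{n-1}]\,\phi(t)^{n+1}=2\sum_{\mu\in\Lambda(2n,n+1)}\frac{n!}{\mu!}\prod_i\mathrm{Tr}(P^i)^{\mu_i}.$$

Since $\mathrm{Tr}(R_n)=\mathrm O(r^n)$, the first limit and its error term follow.

By theorem 1.1, $\mathrm{Tr}(M^\circ_{n,l})=\mathrm{Tr}(\Sigma^\circ_{n,l})+\mathrm O(r^{n-l})$, and this is $\mathrm O(r^{n-l+1})$. So only the terms with $l=m$ survive in the normalized trace of (A.1), and

$$r^{-1}\,\mathbb E\,\mathrm{Tr}(P_N^n)\longrightarrow\sum_{1\le m\le n}\rho^{n-m}\sum_{\pi\in\mathcal N_{n,m}}\ \prod_{B\in\Xi(\pi)}\tau_{|B|}.$$

We conclude with two results of Kreweras [8]. The map $\Xi$ is a bijection from $\mathcal N_{n,m}$ to $\mathcal N_{n,n+1-m}$. For $\mu\in\Lambda(n,n+1-m)$, exactly $n!/(m!\,\mu!)$ non-crossing partitions of $[n]$ have $\mu_i$ blocks of size $i$ for every $i$. ∎
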